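# The Minimum Input Entropy of the $k$-Deletion/Insertion Channel for a Given Number of Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all words are equally likely to be sent, the input entropy of a received word measures what remains unknown about the transmitted one. Singhvi, Sabary, Bar-Lev and Yaakobi showed that, for one deletion or one insertion and a given number of runs, skewed words minimize this entropy and balanced words maximize it. This work examines how far the two statements extend to $k$ errors. For both channels, every fixed alphabet, and every length, number of runs and $k$, we determine the minimum up to an additive $\log(k+1)+O(1)$. Its main term is affine in the number of runs, and a skewed word comes within $2\log(k+1)+O(1)$ bits of the minimum. At a constant error rate, every minimizer of length $m$ has only $O(\log m)$ runs longer than one. The statement on the maximum does not extend. For both binary channels and every constant error rate, words whose runs all have length $r$ fall $\Omega(m)$ bits short of the maximum, provided that $r$ is a large enough constant. At small rates this holds for every fixed $r\ge2$.

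## I. Introduction

Insertions and deletions are a central source of noise in DNA storage [14] and in other systems that lose synchronization [13]. They are hard to analyze because many error patterns can lead to the same output, and the number of such patterns depends on the whole word. Bounds on the capacity of the deletion channel must therefore control entropies that vary from word to word; see e.g. [8]–[10].

One such quantity is the *input entropy*, the entropy of the transmitted word given the received one. It was introduced in connection with key leakage [3]. For binary words under uniform transmission, constant words were shown to minimize it for one and two deletions [4], and for a fixed received length as the number of deletions grows [5]. Singhvi et al. [1], [2] refined the question by fixing the number of runs. For a single deletion or insertion over any alphabet, they proved that the minimizers are the *skewed* words, in which all runs but one have length one. The maximizers are the *balanced* words, whose run lengths are as equal as possible. Extensions to more errors were left open in [2]. Ma and Zhang [6] have since found the unconstrained binary maximizers for two errors, and the exact entropy of the alternating word for any number of insertions. For the number of distinct subsequences, in place of their entropy, Liron and Langberg [7] identified the extremal binary words with a given number of runs.

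This work treats the entropy problem with $R$ runs for arbitrary $k$, under uniform transmission. Its main result is a lower bound for the $k$-deletion channel. The input entropy of a word of length $m$ is at least the linear interpolation, according to $R$, between the values given by the entropy rates of the constant word and the alternating word, minus $\log(k+1)+O(1)$. A skewed word matches this up to an error of the same size (Theorem 1). For the $k$-insertion channel the minimum has the closed form
$$R\cdot\frac{m-k}{m}\cdot h\!\left(\frac{k}{m+k}\right),$$
where $h$ is the binary entropy function, with an error of at most $\log(k+1)+5$ (Theorem 2). We do not prove that skewed words are exact minimizers. We do prove that at a constant error rate all but $O(\log m)$ runs of a minimizer have length one (Corollary 1). In the other direction, at every constant error rate we construct binary words that beat the balanced words by a linear number of bits, when the average run length is a large enough fixed integer (Theorem 3).

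Several tools come from earlier work. Describing the entropy of a hidden Markov process through the posterior of its state goes back to Blackwell [11]. Potential functions on such posteriors are familiar from feedback capacity [12]. Revealing block boundaries, and passing between independent errors and a fixed number of errors, are standard for deletion channels [9]. Bounding a conditional entropy by the uncertainty of a surviving symbol is used in [10], and gap parities in the alternating word are used in [6]. The new step in the lower bound is Lemma 4, which shows that the potential of the alternating word is valid for all words.

Section II gives the definitions, and Section III reduces the problem to independent errors. Section IV constructs the potential. Section V proves the three theorems, with one estimate deferred to the Appendix.

## II. Preliminaries and Problem Statement

Let $\Sigma_q\triangleq\{0,\dots,q-1\}$ with $q\ge2$, and let $[m]\triangleq\{1,\dots,m\}$. Logarithms are in base two and $\circ$ denotes concatenation. For a nonnegative vector $u$, the sum of its entries is $|u|$.

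A *run* is a maximal block of equal consecutive symbols. The number of runs of $\boldsymbol y$ is $\rho(\boldsymbol y)$. The number of its runs of length at least two, not counting the first run, is $\nu(\boldsymbol y)$. The set of words of length $m$ with $R$ runs is $\Sigma^m_{q,R}$. Let $\boldsymbol a_R\triangleq0101\cdots$ have length $R$, and define the skewed word
$$\boldsymbol s_{m,R}\triangleq0^{m-R}\circ\boldsymbol a_R\in\Sigma^m_{q,R}.$$

The channel $k\text{-}\mathsf{Del}$ removes a uniformly random set of $k$ positions. The channel $k\text{-}\mathsf{Ins}$ places independent uniform symbols in a uniformly random set of $k$ output positions. Throughout, $m$ is the received length and the transmitted word is uniform. The input entropies of $\boldsymbol y\in\Sigma_q^m$ are denoted by $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol y)$ and $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol y)$.

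Let $Z_j(\boldsymbol y)$ be the output of $j\text{-}\mathsf{Ins}$ on $\boldsymbol y$, and let $S_\ell(\boldsymbol y)$ be the restriction of $\boldsymbol y$ to a uniformly random set of $\ell$ positions. Bayes' rule gives [1, Lemma 1]
$$\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol y)=H(Z_k(\boldsymbol y)),\qquad \mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol y)=H(S_{m-k}(\boldsymbol y)).$$

**Problem 1.** For arbitrary $k$, find the minimum of each input entropy over $\Sigma^m_{q,R}$. Determine how close the skewed words are to the minimum, and how close the balanced words are to the maximum.

Two channels with independent errors will be used.

- The channel $\Gamma_+$ has a parameter $\varepsilon\in(0,1)$ and works in steps. In each step it copies the next input symbol with probability $\varepsilon$, and otherwise inserts a uniform symbol. Thus each symbol is inserted with probability $\alpha\triangleq(1-\varepsilon)/q$. The channel stops when the last input symbol has been copied.
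- The channel $\Gamma_-$ deletes each symbol independently with probability $d\in(0,1)$. We write $p\triangleq1-d$.

Let $\mathcal H_\pm(\boldsymbol w)\triangleq H(\Gamma_\pm(\boldsymbol w))$. Both channels act independently on the input symbols, so for either one
$$\mathcal H(\boldsymbol v\circ\boldsymbol w)=\mathcal H(\boldsymbol v)+\mathcal H(\boldsymbol w)-H\big(|\Gamma(\boldsymbol v)|\;\big|\;\Gamma(\boldsymbol v)\circ\Gamma(\boldsymbol w)\big).\tag{1}$$
We also use the standard bound
$$H(K)\le\log\big(e(\mathbb EK+1)\big)\tag{2}$$
for a nonnegative integer random variable $K$.

## III. Reduction to Independent Errors

For a function $f$ on the integers, write $\Delta^2f(j)\triangleq f(j+1)-2f(j)+f(j-1)$.

**Lemma 1.** Let $f$ be defined on an interval of nonnegative integers and extended by linear interpolation. Suppose that $\Delta^2f(j)\le c/j$ at all interior points, where $c\ge0$. If $L$ is an integer random variable in this interval with mean $\mu>0$, then
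$$\mathbb Ef(L)\le f(\mu)+c\operatorname{Var}(L)/\mu.$$

*Proof.* The function $\phi(x)=x\ln x$ is convex and satisfies $\Delta^2\phi(j)\ge1/j$. Hence the interpolation of $f-c\phi$ is concave, and Jensen's inequality gives
$$\mathbb Ef(L)-f(\mu)\le c\,\mathbb E[L\ln(L/\mu)]\le c\,\mathbb E[L(L/\mu-1)].\qquad\blacksquare$$

**Lemma 2.** Let $\boldsymbol y\in\Sigma_q^m$ and $k\ge1$.

1. If $\varepsilon=\frac{m+1}{m+k+1}$, then $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol y)\ge\mathcal H_+(\boldsymbol y\circ y_m)-\log(e(k+1))$.
2. If $k<m$ and $d=k/m$, then $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol y)\ge\mathcal H_-(\boldsymbol y)-\log(e(k+1))-2$.
3. Fix $q$ and $\delta>0$, and let $k=\lfloor\delta m\rfloor$. For $\varepsilon=1/(1+\delta)$, we have $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol y)=\mathcal H_+(\boldsymbol y)+o(m)$. For $d=\delta<1$, we have $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol y)=\mathcal H_-(\boldsymbol y)+o(m)$. Both estimates are uniform in $\boldsymbol y$.

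*Proof.* Put $H_j=H(Z_j(\boldsymbol y))$ and $G_\ell=H(S_\ell(\boldsymbol y))$. Let $K$ be the number of errors made by the channel with independent errors. Given $K$, all error patterns are equally likely. Hence
$$\mathcal H_+(\boldsymbol y\circ y_m)=H(K)+\mathbb EH_K,\qquad \mathcal H_-(\boldsymbol y)=H(K)+\mathbb EG_{m-K}.\tag{3}$$
In the first two parts $\mathbb EK=k$, so (2) bounds $H(K)$.

1) By Jensen's inequality it suffices to show that $\Delta^2H_j\le0$. Let $p_j$ be the law of $Z_j(\boldsymbol y)$. Let $X=Z_{j+1}(\boldsymbol y)$ have length $N$, and let $I,I'$ be two distinct, uniformly chosen inserted positions. Write $\boldsymbol x_{-i}$ for $\boldsymbol x$ with position $i$ removed. The triple $(X,I,I')$ has law $p_{j-1}(\boldsymbol x_{-i,-i'})/(q^2N(N-1))$. Therefore,
$$\Delta^2H_j=\mathbb E\log\frac{p_j(X_{-I})\,p_j(X_{-I'})}{p_{j+1}(X)\,p_{j-1}(X_{-I,-I'})}\le\log\sum_{\boldsymbol x:\,p_{j+1}(\boldsymbol x)>0}\frac{\sum_{i\ne i'}p_j(\boldsymbol x_{-i})p_j(\boldsymbol x_{-i'})}{q^2N(N-1)\,p_{j+1}(\boldsymbol x)}.$$
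We have $\sum_ip_j(\boldsymbol x_{-i})=qNp_{j+1}(\boldsymbol x)$, and $\sum_{i\ne i'}c_ic_{i'}\le\frac{N-1}{N}(\sum_ic_i)^2$ for any $N$ reals. So the sum over $\boldsymbol x$ is at most one.

2) Let $X=S_{\ell+1}(\boldsymbol y)$, let $I,I'$ be distinct uniform positions of $X$, and let $V=X_{-I,-I'}$. Let $D$ consist of the symbol $X_I$ and the gap of $V$ in which it lies, and define $D'$ similarly.

The pair $(V,D)$ is equivalent to a copy of $S_\ell(\boldsymbol y)$ together with an independent uniform position. So its entropy is $G_\ell+\log\ell$. The triple $(V,D,D')$ determines $(X,I,I')$, except that one more bit is needed when the two gaps coincide. This happens with probability $2/(\ell+1)$. By submodularity,
$$G_{\ell+1}+\log(\ell(\ell+1))\le2(G_\ell+\log\ell)-G_{\ell-1}+\frac2{\ell+1}.$$
Thus $\Delta^2G_\ell\le2/\ell$, and Lemma 1 gives $\mathbb EG_{m-K}\le G_{m-k}+2d$.

3) The outputs with $j$ and $j+1$ errors can be coupled so that they differ by one insertion or deletion. Their entropies therefore differ by at most $\log(q(m+j+1))$. Since $\mathbb E(K-k)^2=O(m)$, the Cauchy–Schwarz inequality shows that each right-hand side in (3) is within $O(\sqrt m\log m)$ of the corresponding input entropy. By (1), appending $y_m$ changes $\mathcal H_+$ by $O(1)$. ∎

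## IV. Characterization of the Entropy of the Alternating Word

This section concerns $\Gamma_+$. For $u\in\mathbb R_{\ge0}^q$, define
$$F(u)\triangleq|u|\cdot H\big((\alpha+\varepsilon u_b/|u|)_{b\in\Sigma_q}\big),\qquad F(0)\triangleq0.$$
When $|u|=1$, this is the entropy of the next output symbol if the next symbol to be copied has law $u$. The function $F$ is concave and homogeneous of degree one. At a unit vector it equals
$$h_{\mathsf c}\triangleq-(\alpha+\varepsilon)\log(\alpha+\varepsilon)-(q-1)\alpha\log\alpha.$$

For $a\in\{0,1\}$, let $P_a$ be the law of the output on the infinite alternating word over $\{0,1\}$ that starts with $a$. The probability of a prefix $\boldsymbol x\in\Sigma_q^t$ is $P_a(\boldsymbol x)=e_a^{\mathsf T}M_{x_1}\cdots M_{x_t}\mathbf 1$, where
$$M_0=\begin{pmatrix}\alpha&\varepsilon\\0&\alpha\end{pmatrix},\qquad M_1=\begin{pmatrix}\alpha&0\\\varepsilon&\alpha\end{pmatrix},\qquad M_b=\alpha I\quad(b\ge2).$$
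Let $\gamma_t$ be the entropy of the first $t$ output symbols. By symmetry it does not depend on $a$.

For a nonnegative row vector $u=(u_0,u_1)$, let $A$ have law $u/|u|$, and let $X\sim P_A$. Define
$$\Phi_t(u)\triangleq|u|\cdot I(A;X_1,\dots,X_t),\qquad\Phi(u)\triangleq\lim_{t\to\infty}\Phi_t(u),$$
with value zero at $u=0$. The limit exists because $\Phi_t(u)$ is nondecreasing in $t$ and at most $|u|$. The function $\Phi$ is nonnegative, symmetric, homogeneous and concave, and $\Phi(1,0)=0$. When $F$ is applied to a pair, the pair is padded with zeros.

**Lemma 3.** The entropy rate $h_{\mathsf a}\triangleq\lim_t\gamma_t/t$ equals $h_{\mathsf c}+\Phi(\alpha,\varepsilon)$, and for every $u\in\mathbb R^2_{\ge0}$,
$$F(u)+\sum_{b\in\Sigma_q}\Phi(uM_b)-\Phi(u)=h_{\mathsf a}|u|.\tag{4}$$
Furthermore, $s\mapsto\Phi(\alpha,s)+\frac12\alpha^2\varepsilon^2s^2$ is concave on $[0,1]$.

*Proof.* We have $\Phi_t(u)=|u|\,(H(X_1,\dots,X_t)-\gamma_t)$. Conditioning on $X_1$ gives
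$$\Phi_{t+1}(u)+|u|(\gamma_{t+1}-\gamma_t)=F(u)+\sum_b\Phi_t(uM_b).$$
At $u=(1,0)$ this reads $\gamma_{t+1}-\gamma_t=h_{\mathsf c}+\Phi_t(\alpha,\varepsilon)$. Letting $t\to\infty$ proves the first two claims.

For the last claim, restrict $P_0$ and $P_1$ to $t\ge1$ symbols, and let $P=(\alpha P_0+sP_1)/(\alpha+s)$. Differentiating twice,
$$-\frac{\partial^2}{\partial s^2}\Phi_t(\alpha,s)=\frac{\log e}{\alpha+s}\,\chi^2(P_1\|P)\ge\frac{\|P_1-P\|_1^2}{\alpha+s}=\frac{\alpha^2\|P_1-P_0\|_1^2}{(\alpha+s)^3}.$$
The first symbol alone gives $\|P_1-P_0\|_1\ge2\varepsilon$, and $\alpha+s\le3/2$. So the right-hand side is at least $\alpha^2\varepsilon^2$. Concavity is preserved in the limit. ∎

Define
$$\lambda\triangleq\frac{h_{\mathsf a}-h_{\mathsf c}}{\varepsilon}=\frac{\Phi(\alpha,\varepsilon)}{\varepsilon}.$$
Since $P_0\ne P_1$, we have $\lambda>0$. Since $h_{\mathsf c}\ge(1-\varepsilon)\log q$, we have $\lambda\le\log q$.

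Next, extend $\Phi$ to $\mathbb R^q_{\ge0}$ by
$$W(u)\triangleq\Phi(u^*,|u|-u^*),\qquad u^*\triangleq\max\{|u|/2,\ u_0,\dots,u_{q-1}\}.$$
The function $t\mapsto\Phi(t,1-t)$ is concave and symmetric about $1/2$, and $u^*$ is convex in $u$. Hence $W$ is concave and homogeneous. Being also nonnegative, it is nondecreasing in every coordinate. The same two properties of $\Phi(t,1-t)$ give
$$W(u)\ge\Phi(u_b,|u|-u_b)\qquad\text{for all }b\in\Sigma_q.\tag{5}$$

In the next lemma, $\theta_b$ should be read as the probability that a copied symbol $b$ ends its run, and $\xi_b$ as the law of the symbol that follows it.

**Lemma 4.** For each $b\in\Sigma_q$, let $\theta_b\in[0,1]$, and let $\xi_b$ be a probability vector on $\Sigma_q$ with no mass at $b$. Let $u\in\mathbb R^q_{\ge0}$ be nonzero and put $g=\sum_b\theta_bu_b$. Then
$$F(u)+\sum_{b}W(\alpha u+\varepsilon\theta_bu_b\xi_b)-W(u)\ \ge\ h_{\mathsf c}|u|+\lambda\varepsilon g+\frac{\alpha^3\varepsilon^4}{4}\cdot\frac{g(|u|-g)}{|u|}.$$

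*Proof.* By homogeneity assume that $|u|=1$. With all $\theta_b$ and $\xi_b$ fixed, define on probability vectors the concave function
$$T(v)\triangleq F(v)+\sum_bW(\alpha v+\varepsilon\theta_bv_b\xi_b)-h_{\mathsf c}-\lambda\varepsilon\sum_b\theta_bv_b.$$

**Case I: vectors supported on two symbols.** Let $v$ be such a vector. By symmetry take the two symbols to be $0$ and $1$. Put $f(s)=\Phi(\alpha,s)$, so that $f(0)=0$ and $f(\varepsilon)=\lambda\varepsilon$. Apply (5) to the terms $b=0,1$ of $T(v)$, and subtract (4). The terms with $b\ge2$ cancel, and homogeneity gives
$$T(v)-W(v)\ge\sum_{b:\,v_b>0}v_b\Big[(1-\theta_b)\lambda\varepsilon-\big(f(s_b+\varepsilon)-f(s_b+\theta_b\varepsilon)\big)\Big],$$
where $s_b=\alpha(1-v_b)/v_b$.

Since $f$ is concave, its increment does not decrease when $s_b$ is replaced by $s_b'=\alpha(1-v_b)\le s_b$. Let $c_0=\alpha^2\varepsilon^2/2$. By Lemma 3, $\tilde f(s)=f(s)+c_0s^2$ is concave on $[0,1]$, so
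$$\tilde f(s'_b+\varepsilon)-\tilde f(s'_b+\theta_b\varepsilon)\le\tilde f(\varepsilon)-\tilde f(\theta_b\varepsilon)\le(1-\theta_b)\tilde f(\varepsilon).$$
Expanding the squares,
$$f(s'_b+\varepsilon)-f(s'_b+\theta_b\varepsilon)\le(1-\theta_b)\,\varepsilon\,\big[\lambda-c_0(2s'_b+\theta_b\varepsilon)\big].$$
As $2s'_b+\theta_b\varepsilon\ge\alpha\varepsilon(1-v_b+\theta_b)$, we conclude that
$$T(v)-W(v)\ge\frac{\alpha^3\varepsilon^4}{2}\sum_b(1-\theta_b)\,v_b\,(1-v_b+\theta_b).\tag{6}$$

**Case II: general $u$.** Write $u$ as a convex combination of vectors $v$ from Case I, as follows.

- If all $u_b\le1/2$, use the vectors $(e_a+e_b)/2$ with $a\ne b$. They are the vertices of the polytope of such $u$.
- If $u_a>1/2$ for some $a$, use the vectors $u_ae_a+(1-u_a)e_b$ with $b\ne a$.

Every vector used satisfies $W(v)=W(u)$, and $1-v_b\ge(1-u_b)/2$ for all $b$. By (6) and the concavity of $T$,
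$$T(u)-W(u)\ge\frac{\alpha^3\varepsilon^4}{4}\sum_b(1-\theta_b)\,u_b\,(1-u_b+\theta_b).$$
Finally, $1-u_b+\theta_b\ge g$ for every $b$, and $\sum_b(1-\theta_b)u_b=1-g$. ∎

Summing this inequality over all output prefixes shows that the run boundaries of any word contribute at least $\lambda$ bits each.

**Lemma 5.** For every nonempty word $\boldsymbol w$ over $\Sigma_q$,
$$\mathcal H_+(\boldsymbol w)\ge\frac{h_{\mathsf c}}{\varepsilon}|\boldsymbol w|+(\rho(\boldsymbol w)-1)\lambda+\frac{(\alpha\varepsilon)^4}{8}\nu(\boldsymbol w).$$

*Proof.* For a finite word $\boldsymbol x$ and $1\le j\le|\boldsymbol w|$, let $\pi_{\boldsymbol x}(j)$ be the probability that the first $|\boldsymbol x|$ steps output $\boldsymbol x$ and leave $j$ as the next position to be copied. Then
$$\pi_{\boldsymbol x\circ b}(j)=\alpha\pi_{\boldsymbol x}(j)+\varepsilon\pi_{\boldsymbol x}(j-1)\,\mathbb I_{w_{j-1}=b},\qquad\sum_{\boldsymbol x}\pi_{\boldsymbol x}(j)=\frac1\varepsilon.\tag{7}$$
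The second term of the recursion is absent for $j=1$. The sum runs over all finite words and is the expected number of steps spent at position $j$.

Let $u_{\boldsymbol x}(b)=\sum_{j:\,w_j=b}\pi_{\boldsymbol x}(j)$. Reveal the output one symbol at a time, and after each symbol reveal whether it was the last. Apply the chain rule and discard the entropies of these indicators. This gives
$$\mathcal H_+(\boldsymbol w)\ge\sum_{\boldsymbol x}F(u_{\boldsymbol x}).$$

Call $j<|\boldsymbol w|$ a *boundary* if $w_j\ne w_{j+1}$, and let $g_{\boldsymbol x}$ be the $\pi_{\boldsymbol x}$-mass of the boundaries. For a given $\boldsymbol x$, let $\theta_bu_{\boldsymbol x}(b)$ be the mass of the boundaries $j$ with $w_j=b$. Let $\xi_b$ be the law of $w_{j+1}$ under this mass, or any admissible vector if the mass is zero. By (7), coordinatewise,
$$u_{\boldsymbol x\circ b}\ge\alpha u_{\boldsymbol x}+\varepsilon\theta_bu_{\boldsymbol x}(b)\xi_b.$$
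Lemma 4 and the monotonicity of $W$ now give
$$F(u_{\boldsymbol x})+\sum_bW(u_{\boldsymbol x\circ b})-W(u_{\boldsymbol x})\ge h_{\mathsf c}|u_{\boldsymbol x}|+\lambda\varepsilon g_{\boldsymbol x}+\frac{\alpha^3\varepsilon^4}{8}\min\{g_{\boldsymbol x},\,|u_{\boldsymbol x}|-g_{\boldsymbol x}\}.$$

Sum over all $\boldsymbol x$. The sums converge because $W(u)\le|u|$. The terms with $W$ cancel, since the vector of the empty word is a unit vector, at which $W$ vanishes. By (7), $\sum_{\boldsymbol x}|u_{\boldsymbol x}|=|\boldsymbol w|/\varepsilon$ and $\sum_{\boldsymbol x}g_{\boldsymbol x}=(\rho(\boldsymbol w)-1)/\varepsilon$.

For the last term, let $J$ be the set of the $\nu(\boldsymbol w)$ indices $j$ with $w_j\ne w_{j+1}=w_{j+2}$. Each $j\in J$ is a boundary, while $j+1$ is not. So by (7), both $g_{\boldsymbol x\circ b}$ and $|u_{\boldsymbol x\circ b}|-g_{\boldsymbol x\circ b}$ are at least $\alpha\varepsilon\sum_{j\in J:\,w_j=b}\pi_{\boldsymbol x}(j)$. The minima therefore sum to at least $\alpha\,\nu(\boldsymbol w)$. ∎

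## V. Extremum Values of the Input Entropy

### A. The $k$-Deletion Channel: Minimum Input Entropy

**Theorem 1.** Let $k\ge1$, $R\in[m]$, $n=m+k$ and $\varepsilon=\frac{m+1}{n+1}$. Put
$$\Lambda_{\mathsf{Del}}\triangleq(n+1)\left[\Big(1-\frac R{m+1}\Big)h_{\mathsf c}+\frac R{m+1}h_{\mathsf a}\right]=(n+1)h_{\mathsf c}+R\lambda.$$
Every $\boldsymbol y\in\Sigma^m_{q,R}$ satisfies
$$\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol y)\ge\Lambda_{\mathsf{Del}}+\frac{(\alpha\varepsilon)^4}{8}\nu(\boldsymbol y)-\log(k+1)-\log(eq).$$
Furthermore, for a constant $C_q$ that depends only on $q$,
$$\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Del}}(\boldsymbol s_{m,R})\le\Lambda_{\mathsf{Del}}+\log(k+1)+C_q.$$

*Proof.* For the lower bound, apply Lemma 5 to $\boldsymbol y\circ y_m$. Then use part 1 of Lemma 2 and $\lambda\le\log q$.

For the upper bound, write $Z_k(\boldsymbol s_{m,R})=X'\circ X''$. Here $X'$ ends with the copy of the $(m-R)$-th symbol, and is empty if $R=m$. We bound the entropy by a cross-entropy. Describing the length of $X'$ costs at most $\log(k+1)$ bits.

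Describe $X'$ with the product measure that gives mass $\alpha+\varepsilon$ to $0$ and $\alpha$ to every other symbol. Each of the $m+1$ gaps receives on average $k/(m+1)=(1-\varepsilon)/\varepsilon$ uniform symbols. So the expected cost is exactly $(m-R)h_{\mathsf c}/\varepsilon$.

Describe $X''$ with $Q=(P_0+P_1)/2$. Let $\tilde X$ be $\Gamma_+(\boldsymbol a_{R+1})$ without its last symbol. We claim that
$$\mathbb E[-\log Q(\tilde X)]\le(R+1)h_{\mathsf a}/\varepsilon+1,\tag{8}$$
$$\mathbb E[-\log Q(X'')]\le\mathbb E[-\log Q(\tilde X)]+O_q(1).\tag{9}$$
Given these, the total cost is at most $(n+1)h_{\mathsf c}+(R+1)\lambda+\log(k+1)+O_q(1)$, which proves the theorem.

To prove (8), let $U(\boldsymbol x)=-\log\max_aP_a(\boldsymbol x)\ge0$, so that $-\log Q\le U+1$. The matrix formula for $P_a$ gives $U(\boldsymbol x\circ\boldsymbol x')\ge U(\boldsymbol x)+U(\boldsymbol x')$. Also, $U$ is invariant under exchanging $0$ and $1$.

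Cut an infinite output $X\sim P_0$ into the outputs of consecutive blocks of $R+1$ input symbols. The pairs (length, value of $U$) of these pieces are independent and identically distributed, and the mean length is $(R+1)/\varepsilon$. The quantity $-\log P_0(X_1\cdots X_t)$ is at least the sum of $U$ over the pieces completed by time $t$. The strong law and Fatou's lemma give
$$h_{\mathsf a}\ge\frac{\varepsilon}{R+1}\,\mathbb EU(\Gamma_+(\boldsymbol a_{R+1}))\ge\frac{\varepsilon}{R+1}\,\mathbb EU(\tilde X),$$
and (8) follows.

To prove (9), put $z=\varepsilon/\alpha$ and $A_b=M_b/\alpha$. Define
$$\Psi(\boldsymbol x)\triangleq\log\big(\mathbf 1^{\mathsf T}A_{x_1}\cdots A_{x_t}\mathbf 1\big),\qquad\psi(N)\triangleq\mathbb E\Psi(Z_{N-R-1}(\boldsymbol a_R))\quad(N\ge R+1).$$
Then $-\log Q(\boldsymbol x)=1+|\boldsymbol x|\log(1/\alpha)-\Psi(\boldsymbol x)$.

Conditioned on having length $R+j$, both $X''$ and $\tilde X$ are distributed as $Z_j(\boldsymbol a_R)$. The variables $N''=|X''|+1$ and $\tilde N=|\tilde X|+1$ have the same mean $\mu=(R+1)/\varepsilon$. Up to a shift, they are beta-binomial and negative binomial respectively, and
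$$\operatorname{Var}N''=\frac{k(R+1)(m-R)(n+1)}{(m+1)^2(m+2)}\le\frac{(R+1)(1-\varepsilon)}{\varepsilon^2}=\operatorname{Var}\tilde N=\frac{q\mu}{z}.$$
The Appendix shows that $|\Delta^2\psi(N)|=O_q(z/N)$. Apply Lemma 1 to $\psi$ with $\tilde N$, and to $-\psi$ with $N''$. Adding the results gives $\mathbb E\psi(\tilde N)-\mathbb E\psi(N'')\le O_q(1)$, which is (9). ∎

When $k/m$ tends to a positive constant, so does $\lambda$, while the error is $O(\log m)$. For $k\ge m$ we have $\log q-h_{\mathsf c}=O_q(\varepsilon^2)$, and hence $R\lambda=O_q(m^2/k)$. The theorem therefore no longer distinguishes between values of $R$ once $k$ is of order $m^2/\log m$ or more.

### B. The $k$-Insertion Channel: Minimum Input Entropy

For this channel no potential is needed, and the main term is elementary.

**Theorem 2.** Let $1\le k<m$, $R\in[m]$, $d=k/m$ and $p=1-d$. Put $\Lambda_{\mathsf{Ins}}\triangleq pR\,h\big(\frac{k}{m+k}\big)$. Every $\boldsymbol y\in\Sigma^m_{q,R}$ satisfies
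$$\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol y)\ge\Lambda_{\mathsf{Ins}}+\frac{p^2d^4}{4}\nu(\boldsymbol y)-\log(k+1)-5.$$
Furthermore, $\mathsf H^{\mathsf{In}}_{k\text{-}\mathsf{Ins}}(\boldsymbol s_{m,R})\le\Lambda_{\mathsf{Ins}}+\log(k+1)+3$.

*Proof.* Write $h_*=h(\frac{k}{m+k})=h(\frac d{1+d})$. Extend $\boldsymbol y$ by $y_j=y_m$ for $j>m$. The output of $\Gamma_-$ on the extended word is a function of $\Gamma_-(\boldsymbol y)$.

Let $\sigma_j$ be the law of the first surviving symbol among the positions $j,j+1,\dots$. In the chain rule, condition each output symbol on the position of the previous survivor. Every position survives with probability $p$, so
$$\mathcal H_-(\boldsymbol y)\ge H(\sigma_1)+p\sum_{j\ge2}H(\sigma_j).\tag{10}$$

Group the positions $j,j+1,\dots$ in consecutive pairs. With $\mu_i=(e_{y_i}+d\,e_{y_{i+1}})/(1+d)$, we get $\sigma_j=\sum_{s\ge0}(1-d^2)d^{2s}\mu_{j+2s}$. Hence
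$$H(\sigma_j)=\sum_{s\ge0}(1-d^2)d^{2s}\big[H(\mu_{j+2s})+D(\mu_{j+2s}\|\sigma_j)\big].$$
We have $H(\mu_i)=h_*$ at the $R-1$ indices with $y_i\ne y_{i+1}$, and $H(\mu_i)=0$ elsewhere. The total coefficient of $H(\mu_i)$ in (10) is $p(1-(-d)^i)$. Since $p\sum_{i\ge1}d^{2i}\le1/2$, these terms contribute at least $p(R-1)h_*-1/2$.

Now suppose that $y_{j+1}\ne y_{j+2}=y_{j+3}$, which holds for at least $\nu(\boldsymbol y)-1$ indices $j\ge1$. Then $\mu_j$ and $\mu_{j+2}$ are at total variation distance at least $d/2$. By Pinsker's inequality and the triangle inequality,
$$D(\mu_j\|\sigma_j)+D(\mu_{j+2}\|\sigma_j)\ge d^2/4.$$
Each such $j$ therefore adds at least $p^2d^4/4$ to (10). Part 2 of Lemma 2 gives the lower bound, since $1+\frac12+\frac{p^2d^4}{4}+\log e+2<5$.

The upper bound is immediate for $k=m-1$, so assume that $k\le m-2$. View the $m$ positions cyclically. Define the *gap* of a surviving position as the number of deleted positions immediately before it. Given that a position survives, its gap equals $s$ with probability $\binom{m-2-s}{k-s}/\binom{m-1}{k}$. Consecutive probabilities have ratio $\frac{k-s}{m-2-s}\le\frac{k}{m-2}$. Thus the gap is odd with probability $\theta\le\frac{k}{m+k-2}\le\frac12$.

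The word $S_{m-k}(\boldsymbol s_{m,R})$ is determined by the following data:

- the number of deletions in the prefix $0^{m-R}$;
- the first surviving symbol of $\boldsymbol a_R$;
- the parities of the gaps of the survivors in $\boldsymbol a_R$.

Describing the parities as independent Bernoulli$(\theta)$ bits costs $pR\,h(\theta)$ on average. By the monotonicity and concavity of $h$ on $[0,1/2]$, we have $h(\theta)\le\frac{m+k}{m+k-2}h_*$. Since $pR\le m+k-2$, this gives $pR\,h(\theta)\le\Lambda_{\mathsf{Ins}}+2$. The first two items cost at most $\log(k+1)+1$ bits. ∎

Comparing the two bounds in each theorem yields the next corollary.

**Corollary 1.** For either channel, the input entropy of $\boldsymbol s_{m,R}$ exceeds the minimum over $\Sigma^m_{q,R}$ by at most $2\log(k+1)+O_q(1)$. Suppose in addition that $q$ and $\delta>0$ are fixed and $k=\lfloor\delta m\rfloor$, with $\delta<1$ for $k\text{-}\mathsf{Ins}$. Then every minimizer has $O(\log m)$ runs of length greater than one, uniformly in $R$.

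### C. Both Channels: Maximum Input Entropy

In this subsection $q=2$, and the rate $\delta$ and an integer $r\ge2$ are fixed. The two channels are treated together.

- For $k\text{-}\mathsf{Del}$, let $\Gamma=\Gamma_+$ with $\varepsilon=1/(1+\delta)$, and put $\beta=\varepsilon$.
- For $k\text{-}\mathsf{Ins}$, let $\Gamma=\Gamma_-$ with $d=\delta<1$, and put $\beta=1-d$.

Write $\mathcal H$ for the corresponding entropy, and let $\boldsymbol b\triangleq0^r1^r$. Implied constants may depend on $\delta$ and $r$.

A balanced word with run length $r$ is periodic, so its output does not reveal where whole periods were lost or added. By (1), this ambiguity lowers the entropy.

**Lemma 6.** For all sufficiently large $L$, we have $\mathcal H(\boldsymbol b^{2L})\le2\mathcal H(\boldsymbol b^L)-\frac13\log L$.

*Proof.* Let $T$ be the length of the output of the first $L$ periods. We find a random variable $\mathcal F$ that determines the output and satisfies $\max_t\Pr(T=t\mid\mathcal F)=O(L^{-1/2})$ with probability $1-o(1)$. Then $H(T\mid\Gamma(\boldsymbol b^{2L}))\ge(\frac12-o(1))\log L$, and (1) completes the proof.

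We use a standard consequence of Stirling's formula. Intersect a uniformly random subset of a given size with a fixed subset. If both subsets and both complements have size $\Theta(L)$, then each value of the size of the intersection has probability $O(L^{-1/2})$.

**Case I: $\Gamma=\Gamma_-$.** Call a period *visible* if at least one of its symbols survives. Let $\mathcal F$ be the ordered list of the outputs of the visible periods. Given $\mathcal F$, the visible periods form a uniformly random subset of $[2L]$ of known size. The variable $T$ is a strictly increasing function of the size of its intersection with $[L]$. With probability $1-o(1)$ there are $\Theta(L)$ visible and $\Theta(L)$ invisible periods, so the bound applies.

**Case II: $\Gamma=\Gamma_+$.** Cut the steps of the channel into consecutive blocks. If the next $2r$ steps are insertions that spell $\boldsymbol b$, they form a *false* block. Otherwise the block is *true*, and it lasts until the current period has been copied. The blocks are independent and identically distributed, and the process ends with the $2L$-th true block. A true block without insertions is *clean*. False and clean blocks both output $\boldsymbol b$.

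Let $\mathcal F$ be the list of blocks, with every false or clean block, except the last block, replaced by a common mark. Given $\mathcal F$, the false blocks form a uniformly random subset of the marks, of known size. The variable $T$ is a strictly increasing function of the index $I$ of the $L$-th true block. We have $I\ge L$, and at least $L$ blocks follow block $I$. The event $I=i$ forces exactly $i-L$ of the first $i$ blocks to be false.

By the law of large numbers, with probability $1-o(1)$ there are $\Theta(L)$ false blocks, $\Theta(L)$ clean blocks, and $\Theta(L)$ marks among each of the first $L$ and the last $L$ blocks. The bound then applies to every possible $i$. ∎

The construction removes this ambiguity by replacing short stretches of the balanced word with skewed ones, which serve as markers.

**Theorem 3.** Let $q=2$. Fix one of the two channels and a rate $\delta>0$, with $\delta<1$ for $k\text{-}\mathsf{Ins}$. There is an integer $r_0\ge2$ such that for every $r\ge r_0$ there is a constant $c>0$ with the following property. For all sufficiently large multiples $m$ of $r$, and $k=\lfloor\delta m\rfloor$, some word in $\Sigma^m_{2,m/r}$ has input entropy at least $cm$ larger than that of the balanced words. For all sufficiently small $\delta$, one may take $r_0=2$.

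*Proof.* Let $\eta=h_{\mathsf c}/\varepsilon$ for $\Gamma_+$ and $\eta=0$ for $\Gamma_-$. By Lemma 5, $\mathcal H(\boldsymbol w)\ge\eta|\boldsymbol w|$ for every word $\boldsymbol w$. Put $\kappa=\mathcal H(0^r)/r-\eta\ge0$.

Describe $\Gamma(0^r)$ by its length and, for $\Gamma_+$, by the product measure from the proof of Theorem 1. With (2), this gives $\kappa\le\frac1r\log(e(r/\beta+1))$. Also $\kappa\le\mathcal H(0)$ by (1). As $\delta\to0$, we have $\mathcal H(0)\to0$ and $\beta\to1$. Hence the condition
$$\kappa\le\beta^4/5000\tag{11}$$
holds for all large $r$, and for all $r\ge2$ when $\delta$ is small. Assume (11) from now on.

*The construction.* For a large integer $L$, let
$$B=\Big\lceil\frac{300\ln L}{\beta^4r}\Big\rceil,\qquad\boldsymbol t=0^{2(r-1)B+1}\,1\,(01)^{B-1}.$$
The word $\boldsymbol t$ has the same length, number of runs, first symbol and last symbol as $\boldsymbol b^B$. Its first run has length at least $rB$.

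The two balanced words are complements of each other and have equal entropies. Write the one that starts with $0$ as $\boldsymbol y=(\boldsymbol b^{2L+2B})^N\circ\boldsymbol v$, where $|\boldsymbol v|<4r(L+B)$. Let
$$\boldsymbol y'=(\boldsymbol b^L\circ\boldsymbol t)^{2N}\circ\boldsymbol v\in\Sigma^m_{2,m/r}.$$
By (1) and Lemma 6,
$$\mathcal H(\boldsymbol y)\le N\Big[2\mathcal H(\boldsymbol b^L)-\tfrac13\log L+4rB(\eta+\kappa)\Big]+\mathcal H(\boldsymbol v).\tag{12}$$

*Locating the markers.* Let $\ell=\lfloor\beta rB/2\rfloor$. For large $L$, we have $\ell\ge\beta rB/3$ and $r\le\beta\ell/4$. The *excess* of a word is its number of zeros minus its number of ones. Every block of consecutive symbols of $\boldsymbol b^L$ has excess at most $r$. Call a window of $\ell$ consecutive output symbols *heavy* if its excess is at least $\beta\ell/2$.

We claim that, except with probability at most $1/L$, the word $\Gamma(\boldsymbol t)$ begins with a heavy window and $\Gamma(\boldsymbol b^L)$ contains none. All the following bounds come from Hoeffding's inequality.

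- For $\Gamma_+$, each of the first $\ell$ symbols of $\Gamma(\boldsymbol t)$ independently contributes $\pm1$ to the excess, with mean $\beta$. These symbols fail to form a heavy window with probability at most $e^{-\beta^2\ell/8}$. In $\Gamma(\boldsymbol b^L)$, condition on the positions of the copied symbols. The excess of a window is then at most $r$ plus a sum of at most $\ell$ uniform signs. So the window is heavy with probability at most $e^{-\beta^2\ell/32}$. The expected number of windows is $O(L)$.
- For $\Gamma_-$, a given interval of $rB$ input positions has at most $\ell$ survivors with probability at most $e^{-\beta^2rB/2}$. Suppose that this happens neither for the first $rB$ positions of $\boldsymbol t$ nor anywhere in $\boldsymbol b^L$. Then $\Gamma(\boldsymbol t)$ begins with $0^\ell$, and every window of $\Gamma(\boldsymbol b^L)$ is the output of an interval of length at most $rB$. There are $O(LB)$ such intervals. The output of each has excess at least $\beta\ell/2$ with probability at most $e^{-\beta^2\ell^2/(8rB)}$.

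Each of these exponential bounds is at most $e^{-\beta^4rB/100}\le L^{-3}$. A union bound proves the claim.

*Comparing the entropies.* Reveal from left to right the points at which $\Gamma(\boldsymbol y')$ splits into the outputs of the factors $\boldsymbol b^L$ and $\boldsymbol t$. Suppose that the start of a piece $\Gamma(\boldsymbol b^L)$ is known. Outside the exceptional event, the first heavy window from that point on leaves at most $\ell$ possibilities for the end of the piece. On the exceptional event we use (2). The conditional entropy of this endpoint is therefore at most
$$1+\log\ell+O\Big(\frac{\log L}{L}\Big)=O(\log\log L).$$
By (2), the length of the following piece $\Gamma(\boldsymbol t)$ also has entropy $O(\log\log L)$. The pieces are independent, so
$$\mathcal H(\boldsymbol y')\ge2N\big[\mathcal H(\boldsymbol b^L)+2rB\eta-O(\log\log L)\big].\tag{13}$$

By (11), $4rB\kappa\le\frac14\log L+O(1)$. Subtracting (12) from (13),
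$$\mathcal H(\boldsymbol y')-\mathcal H(\boldsymbol y)\ge N\Big[\tfrac1{12}\log L-O(\log\log L)\Big]-\mathcal H(\boldsymbol v).$$
Fix $L$ so large that the bracket is at least one. As $m\to\infty$, we have $N=\Theta(m)$ and $\mathcal H(\boldsymbol v)=O(1)$. Part 3 of Lemma 2 transfers the linear gap to the input entropies. ∎

For $q\ge3$ a balanced word need not be periodic, and we do not know whether the conclusion of Theorem 3 holds.

## Appendix

We prove that $|\Delta^2\psi(N)|=O_q(z/N)$ for all $z>0$ and $N\ge R+2$. Recall that
$$A_0=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\z&1\end{pmatrix},\qquad A_b=I\quad(b\ge2).$$

Take the word $Z_{N-R}(\boldsymbol a_R)$, of length $N$, and mark two of its inserted positions uniformly at random. The marks form a uniformly random pair in $[N]$. So for each $s$, the probability that exactly $s$ symbols lie between them is at most $2/N$.

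Let $b,b'$ be the marked symbols, from left to right. Let $u$ be $\mathbf 1^{\mathsf T}$ times the product of the matrices before the first mark. Let $M$ be the product between the marks, and let $v$ be the product after the second mark times $\mathbf 1$. Put $u'=uA_b$ and $v'=A_{b'}v$. Removing a uniformly chosen inserted symbol from $Z_j$ produces $Z_{j-1}$. Therefore,
$$\Delta^2\psi(N)=\mathbb E\,\Xi,\qquad\Xi\triangleq\log\frac{(u'Mv')(uMv)}{(u'Mv)(uMv')}.$$

Condition on the marks and on the positions of the copied symbols. It suffices to bound the conditional expectation of $|\Xi|$ by a function of $s$ whose sum over $s$ is $O_q(z)$.

Call two adjacent unmarked positions a *good pair* if they carry $01$ or $10$. Under the conditioning, disjoint pairs are good independently, each with probability at least $q^{-2}$. In particular, two adjacent copied symbols always form a good pair. Split the symbols between the marks into $\lfloor s/2\rfloor$ disjoint adjacent pairs, and let $g$ of them be good.

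Every $A_b$ dominates $I$ entrywise, and both $A_0A_1$ and $A_1A_0$ dominate $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$. Hence
$$uMv\ge\min\{u_0,u_1\}\,(1+z)^g\,|v|.$$
Since $\det M=1$, the numerator and the denominator in $\Xi$ differ by $|\det(u,u')\det(v,v')|\le z^2|u|^2|v|^2$. Both are at least $(uMv)^2$. Put $\varrho=\max\{u_0/u_1,\,u_1/u_0\}$, so that $u\le u'\le(1+z\varrho)u$. These observations give
$$|\Xi|\le\min\Big\{2z^2(1+\varrho)^2(1+z)^{-2g},\ \log(1+z\varrho)\Big\}.\tag{14}$$

Next we bound $\varrho$. Pair up the prefix before the first mark from right to left. Let $\tau$ be the number of symbols read until $\lceil1/z\rceil$ good pairs have been seen, or the length of the prefix if this never happens. Then $\tau$ is independent of $g$. Comparison with a negative binomial variable gives $\mathbb E\tau^2=O_q(\lceil1/z\rceil^2)$.

Multiplication by $A_0$ maps the ratio $t=u_1/u_0$ to $t+z$. Multiplication by $A_1$ maps it to $t/(1+zt)$. The latter map is increasing and $1$-Lipschitz, never increases $t$, and its $\lceil1/z\rceil$-fold iterate is at most one. The ratio starts at one. So if the zeros among the last $\tau$ symbols of the prefix were removed, the final ratio would be at most one. Each of these zeros adds at most $z$ to it. By symmetry,
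$$\varrho\le1+z\tau.$$

**Case I: $z\le1$.** Here $\mathbb E(1+\varrho)^2=O_q(1)$ and $(1+z)^{-2}\le1-z/2$. The first bound in (14) gives
$$\mathbb E|\Xi|\le O_q(z^2)\Big(1-\frac{z}{2q^2}\Big)^{\lfloor s/2\rfloor},$$
whose sum over $s$ is $O_q(z)$.

**Case II: $z>1$.** Use the first bound in (14) for $g\ge2$ and the second for $g\le1$. In both cases $|\Xi|\le32z(1+\tau)^24^{-g}$. Hence
$$\mathbb E|\Xi|\le O_q(z)\Big(1-\frac{3}{4q^2}\Big)^{\lfloor s/2\rfloor},$$
whose sum over $s$ is again $O_q(z)$. ∎
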